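# Optimal Weight Matching in Attention: Positional Encoding Decides Which Norm Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Before two Transformers are interpolated, the weights of one are moved along their symmetry orbit towards those of the other. For attention this is an optimization over a noncompact group, which existing methods handle by local search. We ask whether the best alignment of two heads can be computed. The answer depends jointly on the positional encoding and on the norm. With no encoding or an absolute one, the usual Frobenius objective is NP-hard to approximate within some constant factor, even for orthonormal weights. The spectral-norm objective has an exact singular value formula and can be minimized in polynomial time. Rotary encoding (RoPE) reverses this for queries and keys: the Frobenius objective is easy, and the spectral one is NP-hard to approximate within any factor below $\sqrt{3/2}$. The formula also gives a sharp quantitative form of functional equivalence, independent of dimension and conditioning.

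## 1. Introduction

Two trained networks can compute similar functions while their weights are far apart. Weight matching tries to remove the part of this distance that is due to symmetry. When it fails, either the models differ or the search has missed a good alignment, and it is usually impossible to tell which.

**Linear Mode Connectivity.** Two models are linearly mode connected (LMC) if the loss stays low on the segment between them (Frankle et al., 2020), possibly after a symmetry is applied to one endpoint (Entezari et al., 2022). Ainsworth et al. (2023) choose this symmetry by minimizing a Frobenius distance. Their problem is a linear assignment for one hidden layer, and its hardness comes from coupling permutations across layers.

**Alignment of Attention.** Attention also has continuous symmetries (Tran et al., 2025), and several methods for merging Transformers go beyond permutations (Theus et al., 2025; Li & Shen, 2026). Our starting point is Tran et al. (2026). They prove that RoPE (Su et al., 2024) shrinks the query–key symmetry group to an abelian subgroup, and they match heads over both groups. The rotary problem splits into small subproblems. For the general linear group they run gradient descent from an orthogonal initialization. They name the lack of optimality certificates as an obstacle to interpreting failures of LMC.

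**Matrix Nearness Problems.** The same Frobenius problem appears as projection onto a matrix product constraint (Elser, 2016), as the nearest biorthogonal pair (Glashoff & Bronstein, 2016), and as a distance in low-rank recovery (Ma et al., 2021). These works give local methods, special cases and optimality conditions. The closest hardness results we know concern other problems. Shu (2026) proves that the unbalanced Procrustes problem is NP-hard to solve exactly. Bürgisser et al. (2024) prove hardness of orbit distances for torus actions whose weights are part of the input.

**Contribution.** We determine the complexity of matching the query–key weights of two heads. The lower left entry below follows from Tran et al. (2026). To our knowledge the other three are new.

| | Frobenius norm | Spectral norm |
|---|---|---|
| No or absolute encoding | NP-hard within a factor $1+c$ | Exact formula, polynomial time |
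| RoPE | Polynomial time | NP-hard within any factor $<\sqrt{3/2}$ |

1. Section 2 defines the matching problems.
2. Section 3 proves the first row. The formula certifies global optimality, and the algorithm extends to a whole multihead layer.
3. Section 4 proves the second row and shows that partial RoPE is hard in both norms.
4. Section 5 uses the formula to bound the optimal matching error, with sharp constants, and applies the bound to interpolation.

Complete proofs are in Appendices A–D.

## 2. The Matching Problem for an Attention Head

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\sigma_j$ for the $j$-th largest singular value. The token dimension is $d$ and the head dimension is $n$.

**Symmetry Groups.** A head has query and key matrices $Q,K\in\mathbb R^{d\times n}$. With no encoding or an absolute one, its scores depend on them only through the *circuit* $QK^\top$. The circuit is preserved by
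$$(Q,K)\mapsto(QU,\;KU^{-\top}),\qquad U\in\mathrm{GL}(n).$$
With RoPE, $n$ is even and $U$ is restricted to the group $\mathrm H(n)$ of block-diagonal matrices with nonzero blocks $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$. We identify such a block with $a+ib\in\mathbb C^\times$. The value–output pair has the symmetry $\mathrm{GL}(n)$ under either encoding. Together with head permutations, these are all the symmetries of a generic layer (Tran et al., 2025; 2026).

**Matching Objectives.** Let $(Q,K)$ and $(\bar Q,\bar K)$ be two heads. We always assume that $\bar Q$ and $\bar K$ have rank $n$, and we put $M=QK^\top$ and $\bar M=\bar Q\bar K^\top$. Define
$$\mathcal L_F(U)=\|Q-\bar QU\|_F^2+\|K-\bar KU^{-\top}\|_F^2,$$
$$\mathcal L_{\rm op}(U)=\max\big\{\|Q-\bar QU\|,\ \|K-\bar KU^{-\top}\|\big\}.$$
The first is the objective of Tran et al. (2026). The second is the largest discrepancy between the queries, or the keys, of a unit token. Both attain their minima on both groups, since a bound on the objective bounds $U$ and $U^{-1}$.

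**Model of Computation.** Inputs are rational and time is measured in bit operations. A problem is *solvable in polynomial time* if a rational solution within $\varepsilon$ of the optimal value can be found in time polynomial in the input size and $\log(1/\varepsilon)$. Our hardness results apply already to estimating the optimal value.

## 3. Matching without Rotary Encoding

### 3.1 The Spectral Norm

Let $\delta=\min_{U\in\mathrm{GL}(n)}\mathcal L_{\rm op}(U)$. For $t>0$ define
$$\Lambda(t)=\begin{pmatrix}\bar M/t&Q\\ K^\top&tI_n\end{pmatrix}.$$

**Theorem 3.1.** *For any two heads,*
$$\delta=\sup_{t>0}\ \sigma_{n+1}\big(\Lambda(t)\big).\tag{1}$$
*Moreover, minimizing $\mathcal L_{\rm op}$ over $\mathrm{GL}(n)$ is solvable in polynomial time.*

The proof is in Appendix A. It identifies an alignment with its graph, so that the two norm bounds say that two quadratic forms are nonnegative on a common subspace. Such a subspace can be assembled from the eigenvectors of one matrix pencil.

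Every $t$ gives a lower bound that holds for all alignments and is checked by one singular value decomposition. By (1), these certificates leave no gap.

**Corollary 3.2.** *Consider two layers with $h$ heads and no or absolute encoding. Minimizing the sum of the spectral objectives of all query–key and value–output pairs over the full symmetry group, head permutations included, is solvable in polynomial time.*

*Proof.* Apply Theorem 3.1 twice to each of the $h^2$ pairs of heads, with accuracy $\varepsilon/(2h)$. Then solve one linear assignment problem. ∎

**Remark 3.3.** The proof shows that for any $\bar M$ of rank at most $n$, the right side of (1) equals $\min_{XY^\top=\bar M}\max\{\|Q-X\|,\|K-Y\|\}$. Thus (1) also gives the spectral backward error of a matrix product. One-parameter formulas of this kind are known for other problems in robust control (Doyle, 1982; Qiu et al., 1995).

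### 3.2 The Frobenius Norm

On the orthogonal group, $\mathcal L_F$ is minimized by one singular value decomposition. This tractability is lost on the full group.

**Theorem 3.4.** *There is a constant $c>0$ such that it is NP-hard to approximate $\min_{U\in\mathrm{GL}(n)}\mathcal L_F(U)$ within a factor $1+c$. This holds even when $n$ is even and $Q,K,\bar Q,\bar K$ all have orthonormal columns.*

The proof is in Appendix B. For a positive diagonal $T$, the equation $U-U^{-\top}=T$ has two solutions in each coordinate. An exact identity lets us perturb the objective so that these binary choices interact as in a maximum cut problem. A constant gap allows only boundedly many distinct entries in $T$, which creates unwanted non-diagonal solutions. We control those with Kazhdan's property (T).

**Remark 3.5.** The theorem applies to the value–output pair, so Frobenius matching of a complete head is hard under both encodings. Our instances have $\bar Q=\bar K=\binom{I}{0}$, and deleting the lower rows only subtracts a constant from $\mathcal L_F$. Hence the nearest biorthogonal pair and Elser's projection are also NP-hard to approximate.

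## 4. How Rotary Encoding Reverses the Picture

**The Frobenius Norm.** Over $\mathrm H(n)$, the objective $\mathcal L_F$ is a sum of $n/2$ independent terms (Tran et al., 2026, Lemma G.3). Each is a rational function of fixed degree in two real variables. It can therefore be minimized globally in polynomial time (Basu et al., 2006).

**The Spectral Norm.** This norm couples the frequencies, and the coupling is hard even when the second head is a rescaled copy of the first.

**Theorem 4.1.** *For every $1\le\rho<\sqrt{3/2}$, it is NP-hard to approximate $\min_{U\in\mathrm H(n)}\mathcal L_{\rm op}(U)$ within a factor $\rho$. This holds even when $(\bar Q,\bar K)$ is a positive scalar multiple of $(Q,K)$.*

The proof is in Appendix C. When the second head is much smaller, each frequency can match its queries or its keys, but not both. This is a vector partition problem, close to the one shown hard by Spielman & Zhang (2022).

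**Corollary 4.2 (Partial RoPE).** *If only half of the coordinates are rotated, so that matching is over $\mathrm{GL}(n)\times\mathrm H(n)$, both objectives are NP-hard to approximate within some constant factor.*

*Proof.* Put a hard instance on one factor and four identity matrices on the other, using disjoint token coordinates. The optimum is that of the hard instance. ∎

## 5. Approximate Functional Equivalence

Two heads with the same circuit of rank $n$ differ by a symmetry. For LMC one needs a version of this for circuits that are only close. Standard bounds assume balanced factors and deteriorate with the smallest nonzero singular value of the circuit (Tu et al., 2016). Formula (1) gives a bound that is uniform over all heads.

**Theorem 5.1.** *For any two heads,*
$$\delta^2\ \le\ 2\,\|M-\bar M\|+\|Q^\top Q-K^\top K\|.\tag{2}$$
*Neither coefficient can be lowered, whatever the value of the other.*

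The proof is in Appendix D. Inequality (2) is a two-factor counterpart of the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for positive semidefinite matrices (see Ando, 1988). The last term concerns only the first head. It vanishes at every critical point of a $\mathrm{GL}(n)$-invariant loss with weight decay, as one sees by differentiating along the orbit.

**Corollary 5.2.** *Let $U$ minimize $\mathcal L_{\rm op}$ over $\mathrm{GL}(n)$. For $s\in[0,1]$ put $Q_s=(1-s)Q+s\bar QU$ and $K_s=(1-s)K+s\bar KU^{-\top}$. Then*
$$\big\|Q_sK_s^\top-(1-s)M-s\bar M\big\|\le\tfrac12\|M-\bar M\|+\tfrac14\|Q^\top Q-K^\top K\|.$$

*Proof.* The matrix on the left equals $-s(1-s)(Q-\bar QU)(K-\bar KU^{-\top})^\top$, whose norm is at most $\delta^2/4$. ∎

So if the first head is nearly balanced and the circuits are close, an efficiently computable alignment keeps the attention scores close along the entire segment.

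## 6. Conclusion

**Conclusion.** The continuous stage of attention matching is already hard for a single head in the norm used in practice. Without RoPE, passing to the spectral norm makes it exactly solvable and certifiable. Shrinking the symmetry group does not simply make matching easier: for queries and keys, RoPE exchanges the tractable norm with the intractable one.

**Limitation and Future Work.** The hardness results are worst-case statements, and the constant $c$ is very small. They do not show that gradient descent fails on trained weights. The certificates concern distance between weights and do not by themselves rule out LMC. We report no experiments and have not analyzed the algorithm in floating point. The best approximation factors in the two hard cases are left undetermined.

## Appendix A. Spectral Matching over the General Linear Group

### A.1 A Lemma on Two Quadratic Forms

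We identify a symmetric matrix with its quadratic form. For $k=1$, part (a) below is a version of Yuan's lemma (1990). Li & Sze (2008) use a similar argument for complex higher-rank numerical ranges. We claim no novelty for the method, and include a proof because we need a real and algorithmic statement.

**Lemma A.1.** *Let $F_0,F_1$ be real symmetric $N\times N$ matrices, and let $F_\lambda=(1-\lambda)F_0+\lambda F_1$.*

*(a) If $F_\lambda$ has at least $k$ nonnegative eigenvalues for every $\lambda\in[0,1]$, then $F_0$ and $F_1$ are nonnegative on a common $k$-dimensional subspace.*

*(b) Suppose $F_0,F_1$ and $\mu>0$ are rational, and both forms are at least $\mu|x|^2$ on a common $k$-dimensional subspace. Then one can compute in polynomial time a rational basis of a $k$-dimensional subspace on which both are positive definite.*

*Proof.* Call the pair *generic* if $F_0$ is invertible and $F_0^{-1}F_1$ has $N$ distinct eigenvalues.

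**Step 1.** Suppose the pair is generic and every $F_\lambda$ has at least $k$ positive eigenvalues. We construct $k$ vectors that are positive and mutually orthogonal for both forms.

Eigenvectors $w,w'$ of $F_0^{-1}F_1$ with different eigenvalues satisfy $w^\top F_0w'=w^\top F_1w'=0$. So $\mathbb R^N$ splits into lines and planes that are orthogonal for both forms.

A plane has the form $\{\mathrm{Re}(\zeta w):\zeta\in\mathbb C\}$, where $w$ has a nonreal eigenvalue $\omega$. With $c=w^\top F_0w\ne0$, the two forms on it are $\frac12\mathrm{Re}(c\zeta^2)$ and $\frac12\mathrm{Re}(\omega c\zeta^2)$. Every $F_\lambda$ has exactly one positive eigenvalue there, and some $\zeta$ makes both forms equal to $1$.

On a line, $F_\lambda$ is an affine function of $\lambda$. Take one vector from each plane, and one from each line that is positive on all of $[0,1]$. Suppose $k'>0$ vectors are still missing. Each remaining line is positive nowhere, or exactly on an interval $[0,p)$, or exactly on an interval $(q,1]$. At least $k'$ of them are positive at every $\lambda$. Taking $\lambda=0$ and $\lambda=1$ shows that there are at least $k'$ lines of each of the last two types.

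Order their endpoints as $p_1\ge p_2\ge\cdots$ and $q_1\le q_2\le\cdots$. Then $q_{k'+1-i}<p_i$ for $1\le i\le k'$, since otherwise at most $(i-1)+(k'-i)$ of these lines would be positive at $\lambda=p_i$. Pair the lines accordingly. In each pair, scale the generators so that $F_\lambda(w)=p-\lambda$ and $F_\lambda(w')=\lambda-q$. Then $F_\lambda(w+w')=p-q>0$, which supplies the missing vectors.

**Step 2.** Let $D=\mathrm{diag}(1,\dots,N)/N$. The pair $(F_0+\tau I,\,F_1+\tau D)$ is generic for large $\tau$. It fails to be generic only when the leading coefficient or the discriminant in $\omega$ of $\det(\omega(F_0+\tau I)-F_1-\tau D)$ vanishes. This excludes at most $2N^2$ values of $\tau$.

For (a), apply Step 1 along a sequence $\tau\downarrow0$ and use compactness of the Grassmannian.

For (b), try $2N^2+1$ equally spaced values in $(-\mu,0)$ and run Step 1 on a generic one, using exact algebraic numbers. Each output vector involves at most two eigenvalues and a bounded number of square roots, so its entries have polynomial degree and bit size. Hence the vectors have length at most $2^{\rm poly}$, and their two diagonal Gram matrices have diagonal entries at least $2^{-\rm poly}$. Rounding to polynomially many bits preserves positive definiteness. The original forms dominate the perturbed ones. ∎

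### A.2 Proof of Theorem 3.1

**Step 1. The lower bound.** If $XY^\top=\bar M$, then
$$\Lambda(t)-\begin{pmatrix}X/t\\ I\end{pmatrix}\begin{pmatrix}Y^\top&tI\end{pmatrix}=\begin{pmatrix}0&Q-X\\ (K-Y)^\top&0\end{pmatrix}.$$
The subtracted matrix has rank $n$. Hence $\sigma_{n+1}(\Lambda(t))\le\delta$.

**Step 2. The upper bound.** For $\gamma\ge0$ define two forms on $\mathbb R^d\times\mathbb R^n$:
$$F_0(z,v)=\gamma^2|v|^2-|\bar Mz+Qv|^2,\qquad F_1(z,v)=\gamma^2|z|^2-|K^\top z+v|^2.$$
With $\xi=(tz,v)$ we have
$$F_0+t^2F_1=\gamma^2|\xi|^2-|\Lambda(t)\xi|^2.\tag{3}$$
Let $\gamma$ be the supremum in (1). By (3), and by continuity at the endpoints, every convex combination of $F_0$ and $F_1$ has at least $d$ nonnegative eigenvalues. Lemma A.1(a) gives a $d$-dimensional subspace on which both forms are nonnegative.

Since $F_1(0,v)=-|v|^2$, this subspace is a graph $\{(z,-Y^\top z)\}$. The two inequalities become
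$$\|K-Y\|\le\gamma,\qquad |(\bar M-QY^\top)z|\le\gamma\,|Y^\top z|\quad\text{for all }z.$$
By the second, $Y^\top z\mapsto(\bar M-QY^\top)z$ is a well-defined linear map of norm at most $\gamma$. Extend it by zero on the orthogonal complement to a matrix $E$, and put $X=Q+E$. Then $XY^\top=\bar M$ and $\|Q-X\|\le\gamma$. As $\bar M$ has rank $n$, we have $X=\bar QU$ and $Y=\bar KU^{-\top}$ for an invertible $U$. This proves (1).

**Step 3. Computing the value.** By (1) and (3), $\delta\le\gamma$ if and only if $F_0+sF_1$ has at most $n$ negative eigenvalues for all $s>0$. By Descartes' rule, the number of negative eigenvalues is determined by the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials in $s$. The condition is closed in $s$, so it suffices to test one rational point in each interval cut out by the roots of the nonzero coefficients. Bisection now finds, in polynomial time, a rational $\gamma$ with $\delta+\varepsilon/2\le\gamma\le\delta+\varepsilon$.

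**Step 4. Computing the alignment.** Put
$$G=\bar K^\top\bar K,\quad V_0=G^{-1}\bar K^\top K,\quad K_\perp=K-\bar KV_0,\quad S=\gamma^2I-K_\perp^\top K_\perp.$$
Here $S\succ0$ because $\|K_\perp\|\le\delta$. For every $V$,
$$(K-\bar KV)^\top(K-\bar KV)=K_\perp^\top K_\perp+(V-V_0)^\top G(V-V_0).$$
Thus $\|K-\bar KV\|<\gamma$ is equivalent to $\|S^{-1/2}(V-V_0)^\top G^{1/2}\|<1$. Define rational forms on $\mathbb R^{2n}$ by
$$\Phi_0(v,w)=\gamma^2|v|^2-|Qv-\bar Qw|^2,$$
$$\Phi_1(v,w)=w^\top G^{-1}w-(v-V_0^\top w)^\top S^{-1}(v-V_0^\top w).$$
An $n$-dimensional subspace on which both are positive definite contains no nonzero vector with $v=0$ or $w=0$. It is therefore the graph $w=Uv$ of an invertible $U$. With $V=U^{-\top}$ we have $v=V^\top w$, so positivity says exactly that $\mathcal L_{\rm op}(U)<\gamma$.

On the graph of a minimizer $U_*$,
$$\Phi_0\ge(\gamma^2-\delta^2)|v|^2,\qquad\Phi_1\ge(1-\delta^2/\gamma^2)\,w^\top G^{-1}w,$$
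where the second bound uses $\delta^2I-K_\perp^\top K_\perp\preceq(\delta^2/\gamma^2)S$. Also $\|U_*\|\le(\|Q\|+\gamma)/\sigma_n(\bar Q)$ and $\|U_*^{-1}\|\le(\|K\|+\gamma)/\sigma_n(\bar K)$. These bounds give a computable margin $\mu$ of polynomial bit size, and Lemma A.1(b) returns the required $U$. ∎

## Appendix B. Hardness of Frobenius Matching

We use two known results.

**Maximum Cut** (Berman & Karpinski, 1999; Alimonti & Kann, 2000). There is $c_0>0$ such that it is NP-hard to estimate, within $c_0m$, the maximum cut $\mathrm{mc}$ of a graph with $m$ vertices and maximum degree three.

**Property (T)** (Ershov & Jaikin-Zapirain, 2010; the commutative case is due to Shalom and Vaserstein). The group $\mathrm{EL}_3(\mathbb Z[x])$, generated by the twelve elementary matrices $e_{ab}(1)$ and $e_{ab}(x)$, has property (T). Thus there is $\kappa>0$ such that, in every orthogonal representation, each vector $v$ is within $\kappa^{-1}\max_g|gv-v|$ of its projection onto the invariant vectors. The maximum is over the twelve generators.

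Expansion in finite quotients of this group is exploited by Kassabov (2007), and its transfer to conjugation of matrices is the idea of Harrow (2008).

Let $w$ be the reciprocal of a large integer, to be fixed at the end. All constants in $O(\cdot)$ are independent of $w$ and of the graph. We may assume that $m$ is even and $m\ge1/w$. A *contraction* here is a symmetric matrix of norm at most one, and $[X,Y]=XY-YX$.

### B.1 Encoding Cuts by a Commutator

**Lemma B.1.** *One can construct in polynomial time an even integer $N$ and a skew-symmetric matrix $\Omega$ with $47\times47$ blocks of size $N$. Its diagonal blocks vanish, its entries lie in $\{0,\pm1,\pm w\}$, and its absolute row sums are at most $34$. With*
$$\omega=N\big(464+16w^2\,\mathrm{mc}/m\big),$$
*the following hold.*

*(a) Some diagonal sign matrix $S$ has $\|[\Omega,S]\|_F^2=\omega$.*

*(b) Every block-diagonal contraction $S$ has $\|[\Omega,S]\|_F^2\le\omega+O(w^4N)$.*

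*Proof.* **Step 1. The permutations.** Choose a prime $p\in[m,2m]$. Let $\mathcal P$ be the projective plane over $\mathbb F_p$, with $k=p^2+p+1$ points, and put $N=mk$. The group $\mathrm{EL}_3(\mathbb Z[x])$ acts on $[m]\times\mathcal P$, using evaluation at $x=i$ on the $i$-th copy of $\mathcal P$. By polynomial interpolation, it acts through all of $\mathrm{SL}_3(\mathbb F_p)^m$. Let $\pi_1,\dots,\pi_{12}$ be the permutation matrices of the generators.

Split the edges of the graph greedily into five matchings. Each defines an involution of $[m]$, and hence of $[m]\times\mathcal P$. Let $\mu_1,\dots,\mu_5$ be the corresponding $N\times N$ matrices.

**Step 2. Invariant contractions.** Let $\bar S$ be a contraction commuting with every $\pi_j$, and let $J$ be the $k\times k$ matrix with all entries $1/k$. The group is 2-transitive on each copy of $\mathcal P$, and transitive on the product of any two copies. Hence
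$$\bar S=\mathrm{diag}(s)\otimes(I-J)+A\otimes J,\qquad|s_i|\le1,\quad\|A\|\le1.$$
It follows that
$$\sum_{l=1}^5\|\bar S-\mu_l\bar S\mu_l^\top\|_F^2\le2k\sum_{\text{edges }ij}(s_i-s_j)^2+20m\le8k\,\mathrm{mc}+20m.\tag{4}$$
The last step holds because a convex function on a cube is maximized at a vertex.

**Step 3. The matrix.** Form an auxiliary graph from twelve 4-cycles and five triangles that share one central node. It has $47$ nodes. Give each edge $e$ an orientation, a weight $w_e$ and a label $\Pi_e$:

- One edge of the $j$-th 4-cycle has weight $1$ and label $\pi_j$.
- The edge of the $l$-th triangle opposite the centre has weight $w$ and label $\mu_l$.
- Every other edge has weight $1$ and label $I$.

There are $58$ edges of weight $1$. For $e=(a,b)$ put $\Omega_{ab}=w_e\Pi_e$ and $\Omega_{ba}=-w_e\Pi_e^\top$, and let all other blocks vanish. For symmetric $S=\mathrm{diag}(S_1,\dots,S_{47})$,
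$$\tfrac12\|[\Omega,S]\|_F^2=\sum_{e=(a,b)}w_e^2\,\|S_a-\Pi_eS_b\Pi_e^\top\|_F^2.\tag{5}$$

For (a), let $s$ be the sign vector of a maximum cut. Put $S_1=\mathrm{diag}(s)\otimes I$ at the centre, and reverse the sign across each edge of weight $1$. Since $S_1$ commutes with the $\pi_j$, the sum (5) equals $232N+8w^2k\,\mathrm{mc}=\omega/2$.

**Step 4. The upper bound.** Let $\xi^2$ be the sum of $\|S_a+\Pi_eS_b\Pi_e^\top\|_F^2$ over the edges of weight $1$. By the parallelogram law, these edges contribute at most $232N-\xi^2$ to (5).

Going around a 4-cycle gives $\|S_1-\pi_jS_1\pi_j^\top\|_F\le4\xi$. Let $\bar S$ be the average of the conjugates of $S_1$ under the finite group generated by the $\pi_j$. It is an invariant contraction, and property (T) gives $\|S_1-\bar S\|_F=O(\xi)$. Both outer nodes of each triangle therefore carry matrices within $O(\xi)$ of $-\bar S$. Each norm in (5) is at most $2\sqrt N$, so (4) bounds (5) by
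$$232N-\xi^2+w^2\big(8k\,\mathrm{mc}+20m+O(\xi\sqrt N)\big).$$
Maximize over $\xi$ and use $m\le w^2N$, which follows from $k\ge m^2\ge w^{-2}$. This gives (b). ∎

### B.2 Proof of Theorem 3.4

**Step 1. The instance.** Put $n=47N$ and $\tau=w^4$, and define
$$T=\tau\,\mathrm{diag}(I_N,2I_N,\dots,47I_N),\qquad C_\pm=\pm T+\tau^2[\Omega,T].$$
The matrices $C_\pm$ are symmetric and have entries in $w^{13}\mathbb Z$. For small $w$ their absolute row sums are at most one. Hence $I-C_\pm^2$ is diagonally dominant with entries in $w^{26}\mathbb Z$. It is therefore a sum of at most $nw^{-26}$ matrices $w^{26}yy^\top$, with $y$ of the form $e_i$ or $e_i\pm e_j$.

Append the corresponding rows $w^{13}y^\top$ to $C_+$ and to $C_-$, and pad with zero rows to a common height. This gives rational matrices $Q$ and $K$ with orthonormal columns. Let $\bar Q=\bar K=\binom{I_n}{0}$.

**Step 2. An exact identity.** For $U\in\mathrm{GL}(n)$ write
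$$W=U-U^{-\top},\qquad Z=U+U^{-\top},\qquad E=W-T.$$
Since $\|U\|_F^2+\|U^{-1}\|_F^2=\|W\|_F^2+2n$,
$$\mathcal L_F(U)=4n-\|T\|_F^2+g(U),\qquad g(U)=\|E\|_F^2-2\tau^2\langle[\Omega,T],Z\rangle.$$
Both $ZW^\top$ and $W^\top Z$ are symmetric, while $\Omega$ is skew. Thus
$$\langle[\Omega,W],Z\rangle=\langle\Omega,\,ZW^\top-W^\top Z\rangle=0.$$
Substitute $T=W-E$. Since $X\mapsto[\Omega,X]$ is skew-adjoint,
$$g(U)=\|E\|_F^2-2\tau^2\langle E,[\Omega,Z]\rangle\ \ge\ -\tau^4\|[\Omega,Z]\|_F^2.\tag{6}$$

**Step 3. From a cut to an alignment.** Take $S$ from Lemma B.1(a) and put $Z_0=S(4I+T^2)^{1/2}$. Let $t_i$ and $z_i$ be the diagonal entries of $T$ and $Z_0$. Define $\Gamma_{ij}=\Omega_{ij}(z_j-z_i)/(t_j-t_i)$ outside the diagonal blocks, and $\Gamma_{ij}=0$ inside them. Then $\Gamma$ is skew, $[\Gamma,T]=[\Omega,Z_0]$, and $\|\Gamma\|=O(1/\tau)$ by row sums.

Let $R=\exp(\tau^2\Gamma)$ and $U=\frac12R(T+Z_0)R^\top$. Then $U^{-\top}=\frac12R(Z_0-T)R^\top$, so $W=RTR^\top$ and $Z=RZ_0R^\top$. In spectral norm,
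$$E=2\tau^2[\Omega,S]+O(\tau^3),\qquad Z=2S+O(\tau).$$
The identity in (6) gives $g(U)=-4\tau^4\omega+O(\tau^5n)$, which is negative for small $w$.

**Step 4. From an alignment to a cut.** Suppose $g(U)\le0$. Write $U=RP$ with $R$ orthogonal and $P\succ0$, so that $W=R(P-P^{-1})$ and $Z=R(P+P^{-1})$. Since $0\le x+x^{-1}-2\le|x-x^{-1}|$ for $x>0$,
$$\|Z-2R\|_F\le\|W\|_F\le O(\tau\sqrt n)+\|E\|_F.$$
By (6), $\|E\|_F\le2\tau^2\|[\Omega,Z]\|_F=O(\tau^2)\|Z\|_F$. For small $w$, these two bounds give
$$\|E\|_F=O(\tau^2\sqrt n),\qquad\|Z-2R\|_F=O(\tau\sqrt n).$$

The matrices $RW^\top$ and $W^\top R$ are symmetric. Hence $RT-TR^\top$ and $TR-R^\top T$ have Frobenius norm at most $2\|E\|_F$. The sum and the difference of their $(i,j)$ entries are
$$(t_i+t_j)(R_{ij}-R_{ji})\qquad\text{and}\qquad(t_j-t_i)(R_{ij}+R_{ji}).$$
Let $S$ be the block-diagonal part of $(R+R^\top)/2$, which is a contraction. We always have $t_i+t_j\ge2\tau$, and $|t_i-t_j|\ge\tau$ outside the diagonal blocks. Therefore $\|R-S\|_F=O(\|E\|_F/\tau)$, and so $\|Z-2S\|_F=O(\tau\sqrt n)$. Now (6) and Lemma B.1(b) give
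$$g(U)\ge-4\tau^4\big(\omega+O(w^4N)\big).$$

**Step 5. Conclusion.** Steps 3 and 4 show that
$$\min\mathcal L_F=4n-\|T\|_F^2-4\tau^4N\Big(464+16w^2\big(\mathrm{mc}/m+O(w^2)\big)\Big).$$
Fix $w$ so that the $O(w^2)$ term is at most $c_0/2$ in absolute value. We have $\min\mathcal L_F\le4n=188N$. An approximation within a factor $1+c$, where $c=c_0\tau^4w^2/6$, therefore determines $\mathrm{mc}/m$ within $c_0$. ∎

## Appendix C. Hardness of Spectral Matching with RoPE

We prove Theorem 4.1. Satisfiability is NP-complete for formulas in which every clause has three literals and every literal occurs exactly twice (Berman et al., 2003). Number the occurrences of literals $1,\dots,m$.

**Step 1. The vectors.** Reserve a coordinate plane for each variable. In that plane, let $q_j$ be $(1,0)$ and $(0,1)$ for its two positive occurrences, and $(3,4)/5$ and $(4,-3)/5$ for its two negative ones. Reserve a plane for each clause, and let $k_j=(1/2,1/2)$ in that plane for its three occurrences. For $\mathcal S\subseteq[m]$ put
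$$\phi(\mathcal S)=\max\Big\{\Big\|\sum_{j\in\mathcal S}q_jq_j^\top\Big\|,\ \Big\|\sum_{j\notin\mathcal S}k_jk_j^\top\Big\|\Big\}.$$
If the formula is satisfiable, the true occurrences under a satisfying assignment form a set with $\phi\le1$. Otherwise every $\mathcal S$ contains two complementary occurrences or misses a whole clause. The first case gives $\phi\ge1+3/5$, and the second gives $\phi\ge3/2$.

**Step 2. The heads.** Fix a small rational $\varepsilon>0$. Let $Q_0$ and $K_0$ have columns $q_j$ and $k_j$, with the rows of $\varepsilon I_m$ appended. Both have rank $m$. Appending these rows raises the squared norm of every nonempty column submatrix by exactly $\varepsilon^2$. With $n=2m$, put
$$Q=Q_0\otimes I_2,\qquad K=K_0\otimes I_2,\qquad(\bar Q,\bar K)=\varepsilon(Q,K).$$
Let $U\in\mathrm H(n)$ have blocks $u_j\in\mathbb C^\times$. Each block of $I-\varepsilon U$ and of $I-\varepsilon U^{-\top}$ is a scalar multiple of a rotation. Hence
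$$\mathcal L_{\rm op}(U)=\max\Big\{\big\|Q_0\,\mathrm{diag}(|1-\varepsilon u_j|)\big\|,\ \big\|K_0\,\mathrm{diag}(|1-\varepsilon/u_j|)\big\|\Big\}.$$
Both norms are nondecreasing in the diagonal entries.

**Step 3. The gap.** If $\phi(\mathcal S)\le1$, choose $u_j=\varepsilon$ on $\mathcal S$ and $u_j=1/\varepsilon$ elsewhere. Then $\mathcal L_{\rm op}(U)\le\sqrt{1+\varepsilon^2}$.

Conversely, given $U$, let $\mathcal S=\{j:|u_j|\le1\}$. Then $|1-\varepsilon u_j|\ge1-\varepsilon$ on $\mathcal S$, and $|1-\varepsilon/u_j|\ge1-\varepsilon$ elsewhere. For an unsatisfiable formula this gives $\mathcal L_{\rm op}(U)\ge(1-\varepsilon)\sqrt{3/2}$. The ratio of the two bounds exceeds $\rho$ when $\varepsilon$ is small. ∎

## Appendix D. Proof of Approximate Functional Equivalence

We prove Theorem 5.1. Put
$$\eta=\|M-\bar M\|,\qquad\nu=\|Q^\top Q-K^\top K\|,\qquad\gamma=\sqrt{2\eta+\nu}.$$
By (1), it suffices to show that $\sigma_{n+1}(\Lambda(t))\le\gamma$ for every $t>0$.

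**Step 1. Large $t$.** Replacing $\bar M$ by $M$ in $\Lambda(t)$ gives a matrix of rank $n$, so $\sigma_{n+1}(\Lambda(t))\le\eta/t$. This settles the cases $\eta=0$ and $t\ge\eta/\gamma$. From now on,
$$r:=t/\gamma<\eta/\gamma^2\le\tfrac12.$$

**Step 2. Reduction to an eigenvalue bound.** Define
$$\mathcal M=\begin{pmatrix}0&\bar M\\ \bar M^\top&0\end{pmatrix},\qquad N_\pm=\frac1{\sqrt2}\begin{pmatrix}Q\\ \pm K\end{pmatrix},\qquad A_\pm=N_\pm N_\pm^\top.$$
Then $\|\mathcal M-A_++A_-\|=\eta$ and $\|N_+^\top N_-\|=\nu/2$.

The form $\gamma|\xi|^2+\gamma|\zeta|^2+2\xi^\top\Lambda(t)\zeta$ has eigenvalues $\gamma\pm\sigma_j(\Lambda(t))$. We must show that it is nonnegative on a subspace of codimension $n$. Write $\xi=(x_1,p)$, $\zeta=(x_2,q)$, $x=(x_1,x_2)$ and $y_\pm=(q\pm p)/\sqrt2$. The form becomes
$$\gamma|x|^2+\frac{x^\top\mathcal Mx}{t}+\sum_\pm\Big((\gamma\pm t)|y_\pm|^2+2\langle N_\pm^\top x,y_\pm\rangle\Big).$$
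Its minimum over $y_\pm$ is $\gamma^{-1}x^\top(\gamma^2I-\Psi)x$, where
$$\Psi=\frac{A_+}{1+r}+\frac{A_-}{1-r}-\frac{\mathcal M}{r}.$$
Let $P$ be the orthogonal projection onto the sum of the nonnegative eigenspaces of $\mathcal M$. Its range has codimension $n$, because $\bar M$ has rank $n$. It remains to show that the largest eigenvalue $\lambda$ of $P\Psi P$ is at most $\gamma^2$.

**Step 3. The eigenvalue bound.** Assume $\lambda>0$, and let $x=Px$ be a unit eigenvector. Put
$$a=A_+x,\qquad b=A_-x,\qquad\alpha=\frac{\langle a,x\rangle}{1+r},\qquad\beta=\frac{\langle b,x\rangle}{1-r}.$$
Then $\alpha,\beta\ge0$, and $\alpha+\beta\ge\lambda$ because $x^\top\mathcal Mx\ge0$. The vector $e=(\mathcal M-A_++A_-)x$ has length at most $\eta$. Since $P\mathcal Mx=\mathcal Mx$, the eigenvalue equation gives
$$e=P\Big(\frac b{1-r}-\frac a{1+r}\Big)+(I-P)(b-a)-r\lambda x.$$
In particular $\langle e,x\rangle=c-r\lambda$, where $c=\beta-\alpha$.

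Let primes denote components orthogonal to $x$. For $0\le\theta\le1$ we have $|u-v|^2\ge-4\theta\langle u,v\rangle$. Apply this to $e'$, with $\theta=1-r^2$ on the range of $P$ and $\theta=1$ on its complement. The result is
$$|e'|^2\ge-4\langle a',b'\rangle=y^2-4\langle a,b\rangle,\qquad y:=2\sqrt{(1-r^2)\alpha\beta}.$$
Moreover $\langle a,b\rangle\le\frac\nu2|N_+^\top x|\,|N_-^\top x|=\nu y/4$. With $\ell=\sqrt{(c-r\lambda)^2+y^2}$ we obtain
$$\eta^2\ge\ell^2-\nu y\ge\ell^2-\nu\ell,$$
and hence $\ell\le\eta+\nu$.

We also have $\ell\ge(1-r)\lambda$. This is immediate if $|c|\ge\lambda$. If $|c|<\lambda$, then $4\alpha\beta\ge\lambda^2-c^2$ gives
$$\ell^2\ge(c-r\lambda)^2+(1-r^2)(\lambda^2-c^2)=(\lambda-rc)^2\ge(1-r)^2\lambda^2.$$
Combining the two bounds with $r\gamma^2<\eta$,
$$(1-r)\lambda\le\eta+\nu=\gamma^2-\eta<(1-r)\gamma^2.$$
This proves (2).

**Step 4. Sharpness.** Let $d=2n$. For $a,b>0$ take
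$$Q=a\binom I0,\qquad K=b\binom I0,\qquad\bar Q=a\binom0I,\qquad\bar K=b\binom0I.$$
Then $\mathcal L_{\rm op}(U)^2=\max\{a^2(1+\|U\|^2),\,b^2(1+\|U^{-1}\|^2)\}$. Since $\|U\|\,\|U^{-1}\|\ge1$, its minimum is $\delta^2=a^2+b^2$, attained at $U=(b/a)I$. Here $\eta=ab$ and $\nu=|a^2-b^2|$. The choice $a=b$ shows that the coefficient $2$ is optimal, and the limit $b\to0$ shows that the coefficient $1$ is optimal. ∎
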